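# Competitive Control with Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a linear system with hard constraints admits a constant-competitive policy. Disturbances, costs and constraint sets are adversarial, the sets may be nonconvex, and the policy has no predictions. The answer depends on the spectral radius $\rho$ of the zero dynamics of the constraint, which for input constraints is the open-loop system. If $\rho<1$, a constant ratio is achievable. If $\rho=1$, it is not, even with any finite lookahead. However, an arbitrarily small slack $\varepsilon$ in the constraints restores it. Our policy, Priced Projection, has ratio $O(\varepsilon^{-(4k-2)})$, where $k$ is the size of the largest Jordan block on the unit circle. Every such system requires $\Omega(\varepsilon^{-(2k-1)})$, and each exponent is exact for a natural class of systems. If $\rho>1$, no finite slack helps. We also obtain dimension-free ratios for constrained online optimization with memory and for nonexpansive nonlinear dynamics.

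## 1 Introduction

This paper concerns online control with *hard constraints*, where an agent steers a dynamical system against an adversary while its actions must stay in prescribed sets. Thrust limits in robotics, ramp limits in power systems and on/off decisions in data centers all have this form. We seek a constant *competitive ratio*: on every instance and horizon, the agent should pay at most a fixed multiple of the best feasible cost in hindsight.

Shi et al. [1] gave the first constant-competitive policy against unobserved adversarial disturbances, and asked how broad the class of control problems with such policies is. Existing work falls mostly into two groups. The first proves constant ratios for increasingly general systems but leaves the inputs unconstrained [2–5]. The second allows constraints but relies on predictions or bounded uncertainty, or proves regret bounds instead [6–11]. To our knowledge, the question has remained open even for a double integrator with bounded acceleration.

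Constraints change the nature of the problem. For quadratic regulation, the offline cost is at least a constant times the disturbance energy, so a finite $\ell_2$ gain implies a constant ratio [4]. With bounded inputs, an integrator pays order $|w|^3$ to recover from a large impulse $w$, and no policy has finite gain. A competitive policy has to be compared directly with the constrained offline optimum, whose trajectory it cannot observe.

**Main contributions.** First, we classify the linear systems that admit constant-competitive policies under input constraints or mixed state and input constraints.

| Zero dynamics | Optimal ratio, no slack | Optimal ratio, slack $0<\varepsilon\le1$ |
|---|---|---|
| $\rho<1$ | $O(1)$ | $O(1)$ |
| $\rho=1$ | $\infty$ | between $\Omega(\varepsilon^{-(2k-1)})$ and $O(\varepsilon^{-(4k-2)})$ |
| $\rho>1$ | $\infty$ | $\infty$ |

The middle row contains integrator chains, undamped oscillators and storage systems. Second, we show that neither exponent can be improved in general. The optimal ratio for the double integrator is $\Theta(\varepsilon^{-3})$ on the line, and $\Theta(\varepsilon^{-6})$ in the plane with changing constraint sets. Third, we apply the method to online optimization with memory and to a class of nonlinear systems, where Lipschitz constant one is the exact threshold.

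## 2 Background and model

We review earlier work and then define the problem. Throughout, $|\cdot|$ is the Euclidean norm or the operator norm it induces.

### 2.1 Competitive control and constraints

**Unconstrained systems.** Shi et al. [1] treat systems in canonical form whose disturbance enters with the input. Goel and Hassibi [2] find the optimal ratio for linear-quadratic control. Other results allow delayed and imperfect information [3], unknown fully actuated dynamics [4], and Lipschitz nonlinearities [5].

**Constrained systems.** Badiei et al. [6] and Lin et al. [7] use predictions to bound the additive gap to the offline optimum. Affine policies can be optimized over a given uncertainty set [8, 9]. Nonhoff et al. [10] bound dynamic regret in terms of the variation of the costs and the size of the disturbances. Asgari and Neely [11] obtain optimal regret against a fixed policy class for scalar storage.

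**Stabilization.** A stabilizable linear system can be globally stabilized with bounded inputs exactly when its spectral radius is at most one [12]. For more general constraints, invariant zeros take the place of eigenvalues [13]. Finite gains are known for certain disturbances that enter inside the saturation [14, 15]. These results do not compare with an offline optimum. We show that the same spectral condition governs competitiveness, provided that the policy has some slack.

### 2.2 Online control with hard constraints

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=Cx_t+Du_t,\qquad x_0=0, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, and $z_t\in\mathbb R^q$ is the constrained quantity. Input constraints are the case $C=0$, $D=I$. The matrices are known, $(A,B)$ is stabilizable, and $D$ has a right inverse $D^+$. Appendix D explains why the last assumption is needed even for feasibility. Each step $t=0,\dots,T$ proceeds as follows.

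1. The adversary reveals a nonempty compact set $Z_t\subset\mathbb R^q$ of diameter at most $2$. It also reveals a cost $f_t(x,u)\ge0$ that is $m$-strongly convex and $l$-smooth, with minimizer $(\bar x_t,\bar u_t)$.
2. The agent observes $x_t$, picks $u_t$, and pays $f_t(x_t,u_t)$.
3. The adversary picks any $w_t\in\mathbb R^n$.

Let $\mathrm{cost}(OPT)$ be the least total cost, given the whole instance, subject to $z_t\in Z_t$ for all $t$. A policy has *slack* $\varepsilon$ if it always keeps $\mathrm{dist}(z_t,Z_t)\le\varepsilon$. We write $\mathrm{CR}(\varepsilon)$ for the infimum of the numbers $\Gamma$ such that some policy with slack $\varepsilon$ satisfies $\mathrm{cost}(ALG)\le\Gamma\,\mathrm{cost}(OPT)$ on all instances.

Slack is a form of resource augmentation [16], and it can also be read as a margin imposed on the benchmark. Suppose $Z$ is convex and contains the ball of radius $r\ge\varepsilon$ about $0$. A policy with slack $\varepsilon$ run on $(1-\varepsilon/r)Z$ never leaves $Z$.

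**Zero dynamics.** Let $A_0=A-BD^+C$, and let $\mathcal R$ be the smallest $A_0$-invariant subspace containing $B\ker D$. The *zero dynamics* is the map that $A_0$ induces on $\mathbb R^n/\mathcal R$. It describes the modes that cannot be steered without changing $z_t$, and it equals $A$ for input constraints. Let $\rho$ be its spectral radius, with $\rho=0$ if $\mathcal R=\mathbb R^n$. When $\rho=1$, let $k$ be the size of its largest Jordan block on the unit circle.

By pole placement, choose $F:\mathbb R^n\to\ker D$ so that $A_0+BF$ is stable on $\mathcal R$. Put $K=F-D^+C$, $\tilde A=A+BK$ and $\tilde B=BD^+$. On and outside the unit circle, $\tilde A$ has the same Jordan blocks as the zero dynamics. Since $C+DK=0$, every trajectory satisfies
$$x_{t+1}=\tilde Ax_t+\tilde Bz_t+B\kappa_t+w_t,\qquad \kappa_t=u_t-Kx_t-D^+z_t\in\ker D. \tag{2}$$

## 3 Algorithms for control with hard constraints

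Let $\bar z_t=C\bar x_t+D\bar u_t$. Our policies first choose $z_t$ and then realize it with the input
$$u_t=\bar u_t+K(x_t-\bar x_t)+D^+(z_t-\bar z_t). \tag{3}$$
The choice of $z_t$ depends on $\rho$, and we consider two cases.

### 3.1 Case 1: stable or exponentially unstable zero dynamics ($\rho\ne1$)

**Theorem 1.**

*(a) If $\rho<1$, taking $z_t$ to be a point of $Z_t$ nearest to $\bar z_t$ gives slack $0$ and competitive ratio $O(l/m)$.*

*(b) If $\rho>1$, then $\mathrm{CR}(\varepsilon)=\infty$ for every finite $\varepsilon$.*

The proof is in Appendix B. In this section, hidden constants depend only on $(A,B,C,D)$.

### 3.2 Case 2: marginal zero dynamics ($\rho=1$)

Consider first $x_{t+1}=x_t+u_t+w_t$ with $|u_t|\le1$ and cost $x_t^2+u_t^2$. The offline optimum can move to $-h$, at a cost of order $h^3$, just before an impulse of size $h$. A constant disturbance then cancels the full thrust of both controllers. Without slack, an online agent left at $h$ stays there forever. With slack $\varepsilon$, it returns at a cost of order $h^3/\varepsilon$. The challenge is to achieve such a comparison on every instance, when the optimum makes hidden moves at all time scales.

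**Coordinates.** A *chain* of length $j$ over a Euclidean space $\mathcal E_j$ is a vector $\zeta=(\zeta^1,\dots,\zeta^j)\in\mathcal E_j^j$. Write $N\zeta=(\zeta^2,\dots,\zeta^j,0)$ and $bh=(0,\dots,0,h)$. A Jordan block with eigenvalue $\lambda\neq0$ is similar to $\lambda(I+N)$. Grouping the unit-circle blocks by size therefore gives a real linear surjection
$$\Lambda:\mathbb R^n\to\bigoplus_{j=1}^k\mathcal E_j^j,\qquad \Lambda\tilde A=J\Lambda,\qquad J=O(I+N).$$
Its kernel is the stable subspace of $\tilde A$, which contains $B\ker D$. The map $O$ applies one orthogonal matrix $O_j$ to every level of chain $j$. Put $\Lambda_t=O^{-t}\Lambda$, and scale $\Lambda$ so that $|\Lambda\tilde B|=R/2$, where $R$ is a parameter.

By stabilizability, $(J,\Lambda\tilde B)$ is controllable. Hence, for some $n_0\le n$, there are matrices $G_i$ of norm $O(1/R)$ with
$$\sum_{i=0}^{n_0-1}J^{-i}\Lambda\tilde BG_i=I. \tag{4}$$

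**Algorithm 1: Priced Projection.**

*Parameters:* $R,\mu>0$. Start with $P_0=0$, with $\alpha_0=0$ in each chain, and with $s_t=0$ for $t<0$. At step $t$:

1. Compute $\omega_t=\Lambda_t(x_t-\bar x_t)-P_t$.
2. Do the following separately in each chain $j$, with $\varphi(h)=|h|^2+|h|^{2j+1}$.
   - Compute the estimate $\hat\zeta_t$ of Lemma 3 from $\omega_0,\dots,\omega_t$.
   - Set $\hat h_t=\hat\zeta_t^j-\alpha_t$ and $r_t=-\hat h_t/(1+|\hat h_t|)$.
   - Set $\pi_t=\pi(\hat\zeta^1_t,\dots,\hat\zeta_t^{j-1},\alpha_t)$, with $\pi$ from Lemma 4, and set $\alpha_{t+1}=\alpha_t+\pi_t$.
   - Set this chain's blocks of $s_t$ and $p_t$ to $b(r_t+\pi_t)$ and $b\nabla\varphi(\hat h_t+r_t)$.
3. Pick $z'_t\in\arg\min_{z\in Z_t}\ \mu|z-\bar z_t|^2+\langle p_t,\Lambda_{t+1}\tilde Bz\rangle$.
4. Set $v_t=\sum_{i<n_0}G_iO^{t-i+1}s_{t-i}$ and $P_{t+1}=(I+N)P_t+\Lambda_{t+1}\tilde Bv_t-s_t$.
5. Play (3) with $z_t=z_t'+v_t$.

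The algorithm rests on two ideas. The first is to estimate the offline optimum. The tracking error $x_t-\bar x_t$ is a noisy measurement of the gap between the online and offline states, and the optimum pays for the energy of the noise. Both controllers face the same constraints, so the gap is driven by bounded inputs. This lets us estimate its derivatives accurately even when the noise is very large.

The second idea is to price the constraint set. A correction of size $\varepsilon$ cannot offset a large difference between the online and offline actions. Step 3, which is a single projection onto $Z_t$, ensures that the agent does at least as well as the unknown offline action at the current price $p_t$. The slack is then free to close the gap.

**Theorem 2 (Main result).** *Suppose $\rho=1$ and $0<\varepsilon\le1$. With suitable parameters, Algorithm 1 has slack $\varepsilon$ and competitive ratio*
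$$O\!\left(\frac lm\,\varepsilon^{-(4k-2)}\right).$$
*If the zero dynamics has exactly one Jordan block on the unit circle, the ratio is $O\big(\frac lm\,\varepsilon^{-(2k-1)}\big)$.*

The proof is in Appendix C. Several of its ingredients come from earlier work. Step 3 is a drift-plus-penalty rule, as in queueing control [17]. The feedback $\pi$ is built from Korobov's controllability function [18], and related homogeneous designs appear in [15]. The estimator has the error exponents of robust differentiators [19], and it works scale by scale as in wavelet denoising [20].

The next theorem shows that slack is necessary and that both exponents can be exact.

**Theorem 3.** *Suppose $\rho=1$, and let $\varepsilon\to0$.*

*(a) $\mathrm{CR}(\varepsilon)=\Omega(\varepsilon^{-(2k-1)})$. In particular, $\mathrm{CR}(0)=\infty$.*

*(b) If two Jordan blocks of size $k$ share an eigenvalue on the unit circle, then $\mathrm{CR}(\varepsilon)=\Omega(\varepsilon^{-(4k-2)})$.*

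The proof is in Appendix D. All our lower bounds apply to randomized policies. Theorems 1(b) and 3(a) use only a fixed quadratic cost and a fixed set $Z$. Any compact convex $Z$ with $0$ in its interior works, with constants depending on $Z$. These two bounds also hold when the policy sees any fixed number of future disturbances and is allowed an additive constant. Thus no finite lookahead can replace slack.

## 4 Applications

### 4.1 Online optimization with memory

In the structured memory model of [1], an agent picks $y_t\in\mathbb R^d$. It pays a nonnegative, $m$-strongly convex and $l$-smooth hitting cost, plus the switching cost $\frac12|y_t-\sum_{i=1}^pC_iy_{t-i}|^2$. We add the constraint $y_t-\sum_iC_iy_{t-i}\in Z_t$, and we reveal the hitting cost only after $y_t$ is chosen.

**Corollary 1.** *If all roots of $\det(\lambda^pI-\sum_iC_i\lambda^{p-i})$ lie in the closed unit disc, then every positive slack permits a constant competitive ratio. When the constrained quantity is the $p$-th difference of $y$, the ratio is $O(\varepsilon^{-(4p-2)})$, with a constant depending only on $p,m,l$.*

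The cases $p=1,2,3$ are limits on ramping, acceleration and jerk. The ratio does not depend on $d$.

### 4.2 Nonlinear dynamics

Consider $x_{t+1}=F_t(x_t)+u_t+w_t$ with constraints $u_t\in Z_t$. The adversary reveals the map $F_t$ at step $t$.

**Corollary 2.** *If every $F_t$ is $1$-Lipschitz and $0<\varepsilon\le1$, there is a policy with slack $\varepsilon$ and ratio $O(\frac lm\varepsilon^{-2})$, with an absolute constant. The exponent is optimal in dimension at least two. For any Lipschitz bound greater than $1$, no finite slack gives a finite ratio.*

This class includes the queueing dynamics $F_t(x)=\max(x,0)$. Both corollaries are proved in Appendix E.

## 5 Concluding remarks

For the constrained linear systems considered here, constant-competitive control is possible exactly when $\rho<1$, and it is possible with positive slack exactly when $\rho\le1$. Two questions remain. We have not determined the exact exponent for every system with $\rho=1$, for example for single-input systems with oscillatory modes. It is also open whether the exponent is always $2k-1$ when the constraint set is fixed and convex, since Theorem 3(b) uses changing sets.

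## References

[1] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, A. Wierman. Online optimization with memory and competitive control. NeurIPS, 2020.

[2] G. Goel, B. Hassibi. Competitive control. arXiv:2107.13657.

[3] C. Yu, G. Shi, S.-J. Chung, Y. Yue, A. Wierman. Competitive control with delayed imperfect information. arXiv:2010.11637.

[4] X. Chen, U. Ghai, E. Hazan, A. Megretski. Robust online control with model misspecification. arXiv:2107.07732.

[5] W. Pan, G. Shi, Y. Lin, A. Wierman. Online optimization with feedback delay and nonlinear switching cost. SIGMETRICS, 2022.

[6] M. Badiei, N. Li, A. Wierman. Online convex optimization with ramp constraints. CDC, 2015.

[7] Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman. Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. NeurIPS, 2022.

[8] M. Shi, X. Lin, S. Fahmy. Competitive online convex optimization with switching costs and ramp constraints. IEEE/ACM Trans. Networking, 2021.

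[9] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, G. Ferrari-Trecate. Safe control with minimal regret. L4DC, 2022.

[10] M. Nonhoff, M. T. Al Torshan, M. A. Müller. Robust control of constrained linear systems using online convex optimization and a reference governor. arXiv:2601.23160.

[11] K. Asgari, M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.

[12] Y. Yang, E. D. Sontag, H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. Systems & Control Letters, 1997.

[13] A. Saberi, J. Han, A. A. Stoorvogel. Constrained stabilization problems for linear plants. Automatica, 2002.

[14] W. Liu, Y. Chitour, E. D. Sontag. On finite-gain stabilizability of linear systems subject to input saturation. SIAM J. Control Optim., 1996.

[15] Y. Chitour, M. Harmouche, S. Laghrouche. $L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design. SIAM J. Control Optim., 2015.

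[16] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. J. ACM, 2000.

[17] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[18] V. I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. Mat. Sbornik, 1979.

[19] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. Int. J. Control, 2003.

[20] D. L. Donoho, I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994.

[21] G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. Acta Math., 1930.

[22] J. Spencer. Balancing games. J. Combin. Theory B, 1977.

## Appendix A: Preliminaries

Stars mark a feasible comparison trajectory, which is the offline optimum in the upper bounds. Put
$$e_t=x_t-x_t^*,\qquad o_t^2=|x_t^*-\bar x_t|^2+|u_t^*-\bar u_t|^2.$$
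Unmarked sums run over $0\le t\le T$. The letters $c$ and $M$ denote small and large positive constants that may change from line to line, and $X\lesssim Y$ means $X\le MY$. Unless stated otherwise, constants do not depend on $\varepsilon$, $T$ or the instance. We write $S$ for the delay operator and $\partial=S^{-1}-1$ for the forward difference.

We use the Hardy–Littlewood maximal inequality [21] in the following form. If $\nu_t=0$ for $t<0$, then
$$\sigma_t=\max_{L\ge1}\frac1L\sum_{i=0}^{L-1}|\nu_{t-i}|\quad\text{satisfies}\quad\sum\sigma_t^2\lesssim\sum|\nu_t|^2. \tag{5}$$

**Lemma 1.** *Let $\rho\le1$, and let $\Pi$ be the spectral projection of $\tilde A$ for the unit circle. Suppose a policy of the form (3) satisfies*
$$\sum\big(|z_t-\bar z_t|^2+|\Pi e_t|^2\big)\lesssim\Gamma\sum o_t^2$$
*for some $\Gamma\ge1$. Then its competitive ratio is $O(\Gamma l/m)$.*

*Proof.* By (2),
$$e_{t+1}=\tilde Ae_t+\tilde B(z_t-z_t^*)+B(\kappa_t-\kappa_t^*),\qquad e_0=0. \tag{6}$$
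We have $|z_t^*-\bar z_t|\lesssim o_t$. By (3), $\kappa_t=\bar u_t-K\bar x_t-D^+\bar z_t$, so also $|\kappa_t-\kappa_t^*|\lesssim o_t$. The component $(I-\Pi)e_t$ is the output of a stable filter driven by the last two terms of (6). Hence $\sum|e_t|^2\lesssim\Gamma\sum o_t^2$. Using (3) again gives
$$\sum\big(|x_t-\bar x_t|^2+|u_t-\bar u_t|^2\big)\lesssim\Gamma\sum o_t^2.$$
Smoothness now gives $\mathrm{cost}(ALG)\le\sum\min f_t+Ml\Gamma\sum o_t^2$. Strong convexity gives $\mathrm{cost}(OPT)\ge\sum\min f_t+\frac m2\sum o_t^2$. Since $\min f_t\ge0$, the claim follows. ∎

**Lemma 2.** *Let $L\ge4k$ and $\beta>0$. If real numbers $a_1,\dots,a_L$ satisfy $\partial^{k-1}a_t\ge\beta$ for all $t\le L-k+1$, then $\sum_{t=1}^La_t^2\gtrsim\beta^2L^{2k-1}$.*

*Proof.* Let $H=\lfloor L/(2k)\rfloor$. For $t\le L/2$, the $(k-1)$-st difference of $a$ with step $H$ is a sum of $H^{k-1}$ values of $\partial^{k-1}a$. It is therefore at least $\beta H^{k-1}$. The $\ell_2$ norm of these differences is at most $2^{k-1}$ times that of $a$. ∎

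All lower bound instances have convex sets and costs. By Jensen's inequality, replacing a randomized policy by its mean preserves its slack and does not increase its expected cost. It therefore suffices to consider deterministic policies.

## Appendix B: Proof of Theorem 1

(a) Here $\Pi=0$ and $|z_t-\bar z_t|\le|z_t^*-\bar z_t|\lesssim o_t$. Apply Lemma 1 with $\Gamma=1$.

(b) Fix the slack $\varepsilon$ and a lookahead $W$. Use $f_t=\frac m2(|x|^2+|u|^2)$ and $Z_t=Z$. Let $\ell$ be a left eigenvector of $\tilde A$ whose eigenvalue satisfies $|\lambda|>1$. It annihilates the stable subspace, and hence $B\ker D$. Stabilizability then gives $\ell\tilde B\ne0$. Choose $z^\circ$ with $\pm z^\circ\in Z$ and $\ell\tilde Bz^\circ\ne0$.

Define two instances, one for each sign. The comparison trajectory uses $u_t^*=Kx_t^*+D^+z_t^*$, with $z_0^*=\pm z^\circ$ and $z_t^*=0$ afterwards. The only disturbance is $w_\tau=\mp\tilde A^\tau\tilde Bz^\circ$. Then $x_t^*=0$ for $t>\tau$, so $\mathrm{cost}(OPT)$ stays bounded as $T\to\infty$.

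For $t>\tau$, the online state satisfies
$$\lambda^{-t}\ell x_t=\sum_{i<t}\lambda^{-i-1}\ell\tilde Bz_i\mp\lambda^{-1}\ell\tilde Bz^\circ.$$
The terms with $i<\tau-W$ agree in the two instances. The remaining terms of the sum have total size $O((1+\varepsilon)|\lambda|^{W-\tau})$. For large $\tau$, one of the two signs therefore gives $|\ell x_t|\ge c|\lambda|^t$ for all $t>\tau$. The online cost is unbounded as $T\to\infty$. ∎

## Appendix C: Proof of Theorem 2

We first prove three lemmas about a single chain of length $j$ over a Euclidean space $\mathcal E$. Their constants depend only on $j$. Throughout, $R\ge1$, and
$$\psi(h)=|h|^2+|h|^{2j},\qquad \Psi(g)=\sum_{i=1}^j\Big(|g^i|^2+|g^i|^{2j/(j-i+1)}\Big).$$

The first lemma estimates a chain with bounded inputs from measurements with unbounded noise.

**Lemma 3.** *Suppose $\zeta_t=0$ for $t\le0$ and $|\zeta_{t+1}-(I+N)\zeta_t|\le2R$ for all $t$. Let $\omega_t=\zeta_t+\nu_t$, with $\nu_t=0$ for $t<0$. There is an estimate $\hat\zeta_t$, computed from $R$ and $\omega_0,\dots,\omega_t$, such that*
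$$\sum\Psi(\hat\zeta_t-\zeta_t)\lesssim R^{2j-2}\sum|\nu_t|^2.$$

*Proof.* Put $\hat\zeta^1_t=\omega^1_t$, whose error is at most $\sigma_t$. Now fix $t$ and $2\le i\le j$. The hypothesis implies
$$\partial^{i-1}\zeta^1=\zeta^i+O(R),\qquad \partial^{j-i+1}\zeta^i=O(R). \tag{7}$$
Let $a_*$ be the least positive integer with $2^{a_*}\ge t$. Put $Y_0=\omega_t^i$ and $Y_{a_*}=0$. For $0<a<a_*$, put
$$L=2^a,\qquad H=\frac{S+\dots+S^L}{L},\qquad Y_a=\Big(\big[1-(1-H^j)^j\big]\partial^{i-1}\omega^1\Big)_t.$$
Write $Y_a=\zeta_t^i+\beta_a+\eta_a$, where $\eta_a$ is the contribution of $\nu$. We claim that, for $0\le a\le a_*$ and $L=2^a$,
$$|\beta_a|\lesssim RL^{j-i+1},\qquad|\eta_a|\lesssim\sigma_tL^{1-i}. \tag{8}$$

At $a=0$, we have $\beta_0=0$ and $|\eta_0|\le\sigma_t$. At $a=a_*$, we have $\eta_a=0$ and $|\beta_a|=|\zeta_t^i|\lesssim Rt^{j-i+1}$.

For the other scales, the bracket is a polynomial in $H$ divisible by $H^j$, and $H\partial=(1-S^L)/L$. The filter defining $Y_a$ is thus $H(H\partial)^{i-1}$ times a fixed polynomial in $H$. It uses only lags between $0$ and $j^2L$, and its coefficients are $O(L^{-i})$. This bounds $\eta_a$. Also, $1-H^j$ is $\partial$ times a filter whose coefficients have absolute sum $O(L)$. By (7),
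$$\beta_a=-\big((1-H^j)^j\zeta^i\big)_t+O(R)=O(RL^{j-i+1}).$$
This proves (8).

Let $\mathrm{clip}_a$ be the projection onto the ball of radius $MR\,2^{a(j-i+1)}$ about $0$. By (8), we can fix $M$ so that this ball always contains $\beta_a-\beta_{a+1}$. Define
$$\hat\zeta_t^i=\sum_{a=0}^{a_*-1}\mathrm{clip}_a(Y_a-Y_{a+1}).$$
The differences $\beta_a-\beta_{a+1}$ sum to $\zeta_t^i$. Each clipped term differs from $\beta_a-\beta_{a+1}$ by at most the diameter of the ball, and also by at most $|\eta_a-\eta_{a+1}|$. Summing the geometric series on each side of $2^a=(\sigma_t/R)^{1/j}$ gives
$$|\hat\zeta_t^i-\zeta_t^i|\lesssim\sum_{a\ge0}\min\big\{R2^{a(j-i+1)},\ \sigma_t2^{-a(i-1)}\big\}\lesssim\min\big\{\sigma_t,\ R^{\frac{i-1}j}\sigma_t^{\frac{j-i+1}j}\big\}.$$
Hence $\Psi(\hat\zeta_t-\zeta_t)\lesssim R^{2j-2}\sigma_t^2$, and (5) finishes the proof. ∎

The second lemma gives a bounded feedback for a chain whose last level is not directly disturbed.

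**Lemma 4.** *There are maps $\pi:\mathcal E^j\to\mathcal E$ and $V:\mathcal E^j\to[0,\infty)$, with $|\pi(\chi)|\lesssim\min\{1,|\chi|\}$ and $V(0)=0$, such that the following holds. For all $\chi,\gamma,g$, the point $\chi^+=\chi+N(\chi+\gamma)+b\pi(\chi+g)$ satisfies*
$$V(\chi^+)-V(\chi)\le-c|\chi|^2+M\big(\Psi(g)+\Psi(\gamma)\big).$$

*Proof.* For $\tau>0$, let $\Delta_\tau=\mathrm{diag}(\tau^{-j},\dots,\tau^{-1})$ and
$$X_\tau=\tau\int_0^\infty e^{-a/\tau}e^{-aN}bb^\top e^{-aN^\top}\,da=\Delta_\tau^{-1}X_1\Delta_\tau^{-1}.$$
These are $j\times j$ matrices tensored with the identity on $\mathcal E$. Both $X_\tau$ and its derivative $X'_\tau$ are positive definite. Integration by parts gives $X_1+NX_1+X_1N^\top=bb^\top$. With $Q=X_1^{-1}$, it follows that
$$2\xi^\top Q\big(N\xi-\tfrac12bb^\top Q\xi\big)=-\xi^\top Q\xi\quad\text{for all }\xi. \tag{9}$$

Let $\tau_0\ge1$ be a constant. Until we fix it, no other constant depends on it. Define $\tau=\tau(\chi)\ge\tau_0$ by
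$$\xi^\top Q\xi+\tau_0/\tau=1,\qquad\xi=\Delta_\tau\chi.$$
The derivative of the left side in $\tau$ is $-\vartheta/\tau$, where $\vartheta=\xi^\top QX_1'Q\xi+\tau_0/\tau>0$. The left side is at least $1$ at $\tau_0$ and tends to $0$ at infinity. So $\tau(\chi)$ is unique and smooth. At the solution, $|\xi|\lesssim1$ and $c\le\vartheta\le M$. Set
$$\pi(\chi)=-\tfrac12b^\top Q\xi,\qquad V(\chi)=\tau^{2j+1}-\tau_0^{2j+1}.$$

Implicit differentiation gives $d\tau[h]=2\tau\,\xi^\top Q\Delta_\tau h/\vartheta$. We have $\Delta_\tau N=N\Delta_\tau/\tau$ and $\Delta_\tau b=b/\tau$, so (9) yields
$$d\tau[N\chi+b\pi(\chi)]\le-c|\xi|^2,\qquad|d\tau[h]|\lesssim\tau|\xi||\Delta_\tau h|. \tag{10}$$
In particular, the derivatives of $\log\tau$, $\xi$ and $\pi$ in direction $h$ are $O(|\Delta_\tau h|)$. This implies the global bound
$$|\pi(\chi+h)-\pi(\chi)|\lesssim|\Delta_{\tau(\chi)}h|. \tag{11}$$
Indeed, if $|\Delta_{\tau(\chi)}h|$ is below a small constant, then $\tau$ stays above $\tau(\chi)/2$ along the segment, and we integrate. Otherwise (11) follows from $|\pi|\lesssim1$.

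Now let $\chi'$ be any point on the segment from $\chi$ to $\chi^+$. Evaluate $\tau$, $\xi$ and all derivatives at $\chi'$. Put $E=|\Delta_\tau g|+|\Delta_\tau\gamma|$ and $U=|\Delta_\tau(\chi-\chi')|$. By (11),
$$\chi^+-\chi=N\chi'+b\pi(\chi')+h,\qquad\text{where }\tau|\Delta_\tau h|\lesssim U+E.$$
Thus $U\le|\Delta_\tau(\chi^+-\chi)|\lesssim(|\xi|+U+E)/\tau_0$. For large $\tau_0$, this gives $U\lesssim(|\xi|+E)/\tau_0$. We can therefore fix $\tau_0$ so that (10) gives
$$d\tau[\chi^+-\chi]\le-c|\xi|^2+M|\xi|(U+E)\le-c'|\xi|^2+M'E^2.$$
Also, $|\chi|\le\tau^j|\Delta_\tau\chi|\lesssim\tau^j(|\xi|+E)$. For a small enough $c''>0$, we obtain
$$dV[\chi^+-\chi]+c''|\chi|^2\le-c\,\tau^{2j}|\xi|^2+M\sum_{i=1}^j\tau^{2(i-1)}\big(|g^i|^2+|\gamma^i|^2\big). \tag{12}$$

If $\tau\le2\tau_0$, the right side is $O(|g|^2+|\gamma|^2)$. Otherwise $\xi^\top Q\xi\ge\frac12$, so the first term is at most $-c\tau^{2j}$. For every $\eta>0$, Young's inequality gives
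$$\tau^{2(i-1)}|g^i|^2\le\eta\tau^{2j}+M_\eta|g^i|^{2j/(j-i+1)},$$
and likewise for $\gamma$. In both cases, the right side of (12) is at most $M(\Psi(g)+\Psi(\gamma))$. Integrating along the segment proves the lemma. ∎

The third lemma handles the last level, where the price is needed.

**Lemma 5.** *Let $h,g,\delta\in\mathcal E$ with $|\delta|\le R$. Put $\hat h=h+g$, $r=-\hat h/(1+|\hat h|)$ and $p=\nabla\varphi(\hat h+r)$. Then*
$$\varphi(h+r+\delta)-\varphi(h)\le-c\psi(h)+\langle p,\delta\rangle+MR^{2j}\big(\psi(g)+\psi(\delta)\big).$$
*If $\dim\mathcal E=1$, the inequality also holds with $R$ in place of $R^{2j}$ and $\theta p\delta$ in place of $\langle p,\delta\rangle$, for some $\theta\in[4^{-j},4^j]$.*

*Proof.* We first show that
$$\varphi(h+r)-\varphi(h)\le-c\psi(h)+M\psi(g). \tag{13}$$
Suppose $|g|\le|h|/2$. We have $h+r=(1-a)h+a(-g)$, where $a=1/(1+|\hat h|)\ge1/(2+2|h|)$. Since $\varphi$ is convex and $\varphi(g)\le\varphi(h)/4$, the left side of (13) is at most $-\frac34a\varphi(h)\le-c\psi(h)$.

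Suppose instead that $|h|<2|g|$. Then $|r|\le\min\{1,3|g|\}$, and $|\nabla\varphi|\lesssim|g|+|g|^{2j}$ between $h$ and $h+r$. Both $\psi(h)$ and the left side of (13) are $O(\psi(g))$. This proves (13).

Next put $\tilde h=\hat h+r$ and $E=|g|+|\delta|$. By the mean value theorem,
$$\varphi(h+r+\delta)-\varphi(h+r)=\langle\nabla\varphi(\xi),\delta\rangle$$
for some $\xi$ with $|\xi-\tilde h|\le E$. Since $|\nabla^2\varphi(x)|\lesssim(1+|x|)^{2j-1}$,
$$|\langle\nabla\varphi(\xi)-p,\delta\rangle|\lesssim E^2+RE^{2j}+RE|\tilde h|^{2j-1}. \tag{14}$$
We have $|\tilde h|\le|h|+E$, and $RE|h|^{2j-1}\le\eta|h|^{2j}+M_\eta(RE)^{2j}$ for every $\eta>0$. Taking $\eta$ small and adding (13) proves the first claim.

Let $\dim\mathcal E=1$. If $|\tilde h|\le2E$, then (14) is $O(R\psi(E))$, and we take $\theta=1$. Otherwise $\xi/\tilde h\in[\frac12,\frac32]$, so $\varphi'(\xi)=\theta p$ for some $\theta\in[4^{-j},4^j]$. ∎

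*Proof of Theorem 2.* Let $R=M_1/\varepsilon$ and $\mu=M_2\Gamma R^2$, where $M_1,M_2$ are large constants. Take $\Gamma=R^{4k-2}$ in general, and $\Gamma=R^{2k-1}$ in the single-block case.

**Slack.** We have $|s_t|\lesssim1$, so $|v_t|\lesssim1/R$. For large $M_1$, this gives $|v_t|\le\varepsilon$ and $|s_t|\le R$. Since $z_t'\in Z_t$, the policy has slack $\varepsilon$.

For $a<t$, the contribution of $s_a$ to $P_t$ is
$$(I+N)^{t-1-a}O^{-a-1}\Big[\sum_{i<\min\{t-a,\,n_0\}}J^{-i}\Lambda\tilde BG_i-I\Big]O^{a+1}s_a.$$
By (4), it vanishes once $t-a\ge n_0$. Consequently,
$$\sum\big(|P_t|^2+R^2|v_t|^2\big)\lesssim\sum|s_t|^2. \tag{15}$$

**The gap.** Define
$$\zeta_t=\Lambda_te_t-P_t,\qquad\delta_t=\Lambda_{t+1}\tilde B(z_t'-z_t^*),\qquad\nu_t=\Lambda_t(x_t^*-\bar x_t).$$
Since $\Lambda$ annihilates $B\ker D$, equation (6) gives
$$\zeta_0=0,\qquad\zeta_{t+1}=(I+N)\zeta_t+\delta_t+s_t,\qquad\omega_t=\zeta_t+\nu_t.$$
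Both $z'_t$ and $z_t^*$ lie in $Z_t$, so $|\delta_t|\le R$. Lemma 3 therefore applies in every chain.

**One chain.** In this paragraph, restrict all vectors to chain $j$. Put
$$g_t=\hat\zeta_t-\zeta_t,\qquad h_t=\zeta_t^j-\alpha_t,\qquad\chi_t=(\zeta_t^1,\dots,\zeta_t^{j-1},\alpha_t).$$
Then $h_0=0$, $\chi_0=0$, and
$$h_{t+1}=h_t+r_t+\delta_t^j,\qquad\chi_{t+1}=\chi_t+N(\chi_t+\gamma_t)+b\pi_t,\qquad\gamma_t=bh_t+N^\top\delta_t.$$
Let $\Xi=\sum(|\nu_t|^2+|\delta_t|^2)$. By Lemma 3 and $|\delta_t|\le R$,
$$\sum\big(\Psi(g_t)+\psi(\delta_t)\big)\lesssim R^{2j-2}\Xi.$$
Sum Lemma 5 over time, using $\psi(g_t^j)\le\Psi(g_t)$. This gives
$$c\sum\psi(h_t)\le\sum\langle p_t,\delta_t\rangle+MR^{4j-2}\Xi. \tag{16}$$
Next sum Lemma 4, using $\Psi(\gamma_t)\lesssim\psi(h_t)+\psi(\delta_t)$. Since $|\zeta_t|+|s_t|\lesssim|\chi_t|+|h_t|+|g_t|$, we get
$$\sum\big(|\zeta_t|^2+|s_t|^2\big)\lesssim\sum\psi(h_t)+R^{2j-2}\Xi. \tag{17}$$

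**All chains.** Combine (16) with a small multiple of (17), and add over $j$. The result is
$$c\sum\big(|\zeta_t|^2+|s_t|^2\big)\le\sum\theta_t\langle p_t,\delta_t\rangle+M\Gamma\sum\big(|\nu_t|^2+|\delta_t|^2\big), \tag{18}$$
with $\theta_t=1$. In the single-block case, the eigenvalue is real, so the only chain has $\dim\mathcal E_k=1$. The second part of Lemma 5 then gives (18) with $\Gamma=R^{2k-1}$ and $\theta_t\in[4^{-k},4^k]$.

The point $z_t^*$ is feasible in Step 3, so
$$\langle p_t,\delta_t\rangle\le\mu\big(|z_t^*-\bar z_t|^2-|z_t'-\bar z_t|^2\big).$$
We also have $|\nu_t|\lesssim Ro_t$ and $|\delta_t|\lesssim R(|z_t'-\bar z_t|+o_t)$. For large $M_2$, the negative term absorbs all occurrences of $|z'_t-\bar z_t|^2$ on the right of (18). Hence
$$\sum\big(|\zeta_t|^2+|s_t|^2\big)+\Gamma R^2\sum|z_t'-\bar z_t|^2\lesssim\Gamma R^2\sum o_t^2. \tag{19}$$
Finally, $|\Pi e_t|\lesssim(|\zeta_t|+|P_t|)/R$ and $z_t=z_t'+v_t$. So (15) and (19) verify the hypothesis of Lemma 1, which finishes the proof. ∎

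## Appendix D: Lower bounds for marginal zero dynamics

*Proof of Theorem 3.* Use $f_t=\frac m2(|x|^2+|u|^2)$ and comparison inputs $u_t^*=Kx_t^*+D^+z_t^*$. Scale $\Lambda$ so that $|\Lambda\tilde B|=1$. Let $\eta_t^i$ be level $i$ of chain $k$ in $\Lambda_te_t$. Let $B_t:\mathbb R^q\to\mathcal E_k$ be the last level of that chain in $\Lambda_{t+1}\tilde B$.

Equation (6) holds for every policy. For slack at most $1$, it gives
$$\eta_{t+1}^k=\eta_t^k+B_t(z_t-z_t^*),\qquad\partial^{k-1}\eta^1=\eta^k+O(1). \tag{20}$$
Here $B_t=O_k^{-t}B_0$ and $|B_t|\le1$. The pair $(O_k,B_0)$ is controllable, because the last level of the chain is a quotient of $(J,\Lambda\tilde B)$.

**(a)** Fix $\varepsilon\in(0,1]$, a lookahead $W$, and $Z_t=Z$. Choose a unit vector $\xi\in\mathcal E_k$ and put $\beta_t=B_t^\top\xi$. Since $(O_k,B_0)$ is controllable and $O_k$ is orthogonal, any $n$ consecutive values of $|\beta_t|$ sum to at least $c$.

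For each sign $s$, let $z_t^s$ maximize $s\langle\beta_t,z\rangle$ over $Z$. In instance $s$, the comparison trajectory uses $z_t^*=z_t^s$. Set $w_t=0$ for $t<\tau$. For $t\ge\tau$, choose $w_t$ so that $x_{t+1}^*=0$. Since $|\tilde A^t|\lesssim(1+t)^{k-1}$,
$$\mathrm{cost}(OPT)\lesssim m(\tau^{2k+1}+T). \tag{21}$$

Let $a_t^s=-s\langle\xi,\eta_t^k\rangle$ in instance $s$. By (20),
$$a_{t+1}^s-a_t^s=s\langle\beta_t,z_t^s-z_t\rangle\ge-\varepsilon.$$
Before time $\tau-W$, the policy acts identically in the two instances. During this period, the two increments sum to $\langle\beta_t,z_t^+-z_t^-\rangle\ge c|\beta_t|$. For large $\tau$, some sign therefore has $a^s_{\tau-W}\ge c_1\tau$, where $c_1$ does not depend on $W$ or $\varepsilon$.

Set $L=\lfloor c_1\tau/(4\varepsilon)\rfloor$ and $T=\tau+L$. For large $\tau$, we have $a_t^s\ge c_1\tau/2$ throughout $\tau<t\le T$. On this interval, $e_t=x_t$. By (20), Lemma 2 applies to $-s\langle\xi,\eta_t^1\rangle$ with $\beta=c_1\tau/4$. Hence
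$$\mathrm{cost}(ALG)\gtrsim m\tau^2L^{2k-1}\gtrsim m\tau^{2k+1}\varepsilon^{-(2k-1)}.$$
Compare with (21) and let $\tau\to\infty$. This limit also removes any additive constant. A policy with slack $0$ has slack $\varepsilon$ for every $\varepsilon>0$, so $\mathrm{CR}(0)=\infty$.

**(b)** We use the orthogonal pushes of vector balancing games [22]. The diagonalizable matrix $O_k$ has a repeated eigenvalue, so controllability forces $\operatorname{rank}B_0\ge2$. Thus there are a plane in $\mathbb R^q$ and a constant $a\in(0,1]$ such that $|B_tz|\ge a|z|$ on this plane for all $t$. Assume $\varepsilon\le a/8$, and take $T=\lceil2\varepsilon^{-2}\rceil$.

In the first phase, the adversary picks a unit vector $z^\circ$ in the plane with $B_tz^\circ\perp\eta_t^k$. It reveals the segment $Z_t=[-z^\circ,z^\circ]$. The policy's choice is within $\varepsilon$ of some point of this segment. Let $z_t^*$ be an endpoint farthest from that point, and set $w_t=-\tilde Bz_t^*$. The comparison state remains $0$, while
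$$|\eta_{t+1}^k|\ge\sqrt{|\eta_t^k|^2+a^2}-\varepsilon.$$
As long as $|\eta_t^k|\le a^2/(8\varepsilon)$, its square increases by at least $a^2/2$ per step. It therefore passes this threshold within $\varepsilon^{-2}$ steps, and the phase ends.

From then on, set $Z_t=\{0\}$ and $w_t=0$. The comparison trajectory pays nothing more, so $\mathrm{cost}(OPT)\lesssim m\varepsilon^{-2}$. For the next $L=\lfloor a^2/(16\varepsilon^2)\rfloor$ steps, $\eta_t^k$ has component at least $a^2/(16\varepsilon)$ in a fixed direction. For small $\varepsilon$, equation (20) and Lemma 2 give
$$\mathrm{cost}(ALG)\gtrsim m\varepsilon^{-2}L^{2k-1}\gtrsim m\varepsilon^{-4k}.$$
Dividing proves the claim. ∎

**The assumption on $D$.** Suppose $(A,B)$ is controllable and $[C\ D]$ has independent rows, but $\ell D=0$ for some unit row $\ell$. Then $\ell CA^iBu^\circ\ne0$ for some $i$ and $u^\circ$. Consider the two undisturbed trajectories with $u_0=\pm u^\circ$ and zero inputs afterwards. Scale $u^\circ$ so that both keep $z_0,\dots,z_i$ in the unit ball.

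The adversary offers the unit ball through step $i$, and then the singleton $\{\pm CA^iBu^\circ\}$ for one of the two signs. Both instances are feasible. The agent has fixed $\ell z_{i+1}=\ell Cx_{i+1}$ before it sees the sign. Hence no policy has slack below $|\ell CA^iBu^\circ|$.

## Appendix E: Proofs for Section 4

*Proof of Corollary 1.* Take the state $x_t=(y_{t-1},\dots,y_{t-p})$ and the input $u_t=y_t-\sum_iC_iy_{t-i}$. This system is controllable, and its eigenvalues are the stated roots.

Let $\bar y_t$ minimize the hitting cost, with $\bar y_t=y_t$ for the fixed initial decisions. Then $\bar x_t=(\bar y_{t-1},\dots,\bar y_{t-p})$ is known before $y_t$ is chosen. Run the policy of Theorem 1(a) or 2 with the surrogate cost $|x_t-\bar x_t|^2+|u_t|^2$, and append one step with $Z=\{0\}$. The upper bound proofs use only $e_0=0$, so any common initial state is allowed.

Each term $|y_t-\bar y_t|^2$ appears between $1$ and $p$ times in the surrogate total. By smoothness and strong convexity, the ratio transfers to the original costs with a factor depending only on $p,m,l$.

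For the $p$-th difference, $k=p$. The matrices $A$, $B$, $\Lambda$ and $G_i$ can be taken to be those for $d=1$ tensored with $I_d$, and then $n_0\le p$. The constants in Lemmas 3–5 do not depend on $\dim\mathcal E$, so the ratio does not depend on $d$. ∎

*Proof of Corollary 2.* Use Lemma 5 with $j=1$ and $R=2/\varepsilon$. The agent computes $\hat h_t=(F_t(x_t)-F_t(\bar x_t))/\varepsilon$, and then $r_t$ and $p_t$ as in that lemma. It plays $u_t=z_t'+\varepsilon r_t$, where
$$z_t'\in\arg\min_{z\in Z_t}\ \mu|z-\bar u_t|^2+\langle p_t,z\rangle/\varepsilon,\qquad\mu=M_2R^4.$$
This policy has slack $\varepsilon$.

Put $h_t=(F_t(x_t)-F_t(x_t^*))/\varepsilon$ and $\delta_t=(z_t'-u_t^*)/\varepsilon$. Then $h_0=0$, $|\delta_t|\le R$ and $|\hat h_t-h_t|\le o_t/\varepsilon$. Moreover,
$$|h_{t+1}|\le|e_{t+1}|/\varepsilon=|h_t+r_t+\delta_t|.$$
Since $\varphi$ increases with the norm, the inequalities of Lemma 5 telescope. The absorption argument used for (19) gives
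$$\sum|h_t|^2+R^4\sum|z_t'-\bar u_t|^2\lesssim R^4\sum o_t^2.$$
As $|r_t|\le|\hat h_t|$, it follows that $\sum(|e_t|^2+|u_t-\bar u_t|^2)\lesssim R^2\sum o_t^2$, with an absolute constant. Smoothness and strong convexity give the stated ratio, as in Lemma 1.

For optimality, apply Theorem 3(b) to $F_t(x)=x$. For the last claim, apply Theorem 1(b) to $F_t(x)=\lambda x$ with $\lambda>1$. ∎
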